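# The Price of Confidence: One Tempered Refinement Step Imputes Near-Optimally under Every Mask

Claude

*Autonomous unpublished manuscript*

**Abstract**

A recent approach to sparse spatio-temporal imputation runs attention over the observed points and then averages the results. Each result is weighted by its confidence $\beta$, the share of its attention that fell on observed data. We ask how close such a model can come to optimal imputation when its parameters must serve every mask, and how the answer depends on the way confidence is used. For smooth signals on a weighted graph with $n$ points, we show that weighting by $\beta^\gamma$, $0\le\gamma\le1$, has worst-case risk ratio $n^{\gamma/(1+\gamma)}$, up to a factor logarithmic in this ratio. Proportional weighting therefore loses about $\sqrt n$, as much as using no refinement. For $\gamma\le1/\ln n$, one attention layer with $O(\log n)$ heads per point and one refinement step come within a universal constant of the Bayes risk. This holds on every graph, simultaneously for all targets and all masks. Removing either the refinement or the confidence raises the number of heads needed to $\Omega(n)$ per point.

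## 1 Introduction

Sensors rarely fail independently. One device reports continuously, another reports once a day, and a whole district can go dark at once. For signals that vary smoothly on a graph, the optimal imputation is the harmonic extension of the observed values. It requires a new linear solve for each mask, and local propagation may need as many rounds as the graph's diameter just to reach a missing point.

Deng et al. [1] proposed a shallow alternative, One-step Propagation and Confidence-based Refinement (OPCR). Its first stage renormalizes attention scores over the observed points. Its second stage passes the resulting imputations on, in proportion to their observed attention mass. Their guarantee for OPCR concerns the first stage under random masking. They support the second stage by an ablation experiment, and leave non-random masks to future work.

We study the second stage: *what can confidence-based refinement achieve that one-step propagation cannot, and is proportional weighting the right way to use confidence?* The difficulty is redundancy. Many observations from one cluster should count little more than one of them, but the model does not know in advance which clusters will be densely observed. Renormalizing within a head removes this redundancy, and multiplying by $\beta$ puts it back. We therefore temper the confidence by an exponent $\gamma$.

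Our contributions are as follows.

- We prove that one-step propagation with $H$ heads loses a factor $\Omega(\sqrt{n/H})$, whatever decoder follows it. Refinement with exponent $\gamma$ loses $\Omega(n^{\gamma/(1+\gamma)})$, whatever the number of heads.
- On every graph we construct $O(\log n)$ heads per point that attain the exponent $\gamma/(1+\gamma)$ for all $\gamma\in[0,1]$. For $\gamma\le1/\ln n$ the loss is a universal constant, independent of the mask, the diameter and the condition number.
- At $\gamma=0$, the total confidence received by a point determines its Bayes risk up to a constant factor. We also prove that refinement without confidence loses $\Omega(\sqrt{n/H})$.

## 2 Related Works

For graph data, harmonic extension is the conditional mean of a Gaussian field [2], and Feature Propagation [3] computes it by iterating to convergence. PCFI [4] adds a confidence based on the distance to the nearest observation. Chialà et al. [5] recently showed that propagation methods degrade when the missing points form connected regions. These works do not compare a model of fixed depth with the Bayes risk.

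For unrolled solvers, NeuMiss [6] approximates the Gaussian Bayes predictor by a Neumann series, at a rate set by the spectrum of the covariance. Cheng et al. [7] invert a Laplacian with a linear Transformer of width $3n$ and depth logarithmic in the condition number. Both reach any accuracy as the depth grows. We obtain a constant factor, but with two layers, logarithmic width and no spectral assumption. We know of no earlier guarantee of this kind that holds for all masks.

For the form of the estimator, there are several precedents. The case $\gamma=1$ is normalized convolution [8]. The case $\gamma=0$, with grid cells as heads, is cell declustering [9]. For intermediate $\gamma$ the weights are those of a cross-nested logit model [10], and our hard instance is a version of Debreu's example of duplicated alternatives [11].

For the construction, the closest work is in graph sparsification. Durfee et al. [12] store random walks and reuse them as a terminal set changes. Spectral hypergraph sparsification [13, 14] preserves sums like the one in Lemma 5.1(b) with $O(n\log^2n)$ sets, but applying it directly would spend that many sets on each target. We use $O(n\log n)$ sets for all targets together. Our proofs borrow Maz'ya's truncation argument [15], the greedy rule of Mettu and Plaxton [16], the perceptron bound [17] and Shapley–Folkman rounding [18].

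## 3 Preliminaries

We write $A\lesssim B$ if $A\le CB$ for a universal constant $C$, and $A\asymp B$ if also $B\lesssim A$. A number is *dyadic* if it equals $2^k$ for some $k\in\mathbb Z$.

**Definition 3.1 (Signal and Mask).** Let $V$ be a set of $n\ge2$ spatio-temporal points, joined in a connected undirected graph with conductances $c_e>0$. A signal $f:V\to\mathbb R$ has energy
$$\mathcal E(f)=\sum_{e=uv}c_e\,(f(u)-f(v))^2 .$$
A mask is a nonempty set $S\subseteq V$ of observed points. The effective resistance from $x$ to $S$ is given by
$$1/R(x,S)=\min\{\mathcal E(f): f(x)=0,\ f|_S=1\}.$$
We set $R(x,S)=0$ for $x\in S$, $R(x,\emptyset)=\infty$, and $R(x,y)=R(x,\{y\})$.

**Definition 3.2 (Risk and Ratio).** An imputation rule maps $(S,f|_S)$ to an estimate $\hat f(x)$ at each $x\notin S$. Its risk and ratio are
$$\mathrm{Risk}(x,S)=\sup_{\mathcal E(f)\le1}|\hat f(x)-f(x)|^2,\qquad \mathrm{Ratio}=\max_{S\neq\emptyset,\ x\notin S}\frac{\mathrm{Risk}(x,S)}{R(x,S)} .$$

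The optimal risk is $R(x,S)$, so every ratio is at least 1. Indeed, $f$ minus its harmonic extension vanishes on $S$ and has energy at most $\mathcal E(f)$, so harmonic extension has risk at most $R(x,S)$. Conversely, no rule distinguishes $f$ from $-f$ when $f|_S=0$.

The risk also has a Bayesian meaning. Consider the Gaussian free field, with density proportional to $e^{-\mathcal E(f)/2}$ and hence a flat prior on the additive constant. The conditional variance of $f(x)$ given $f|_S$ is $R(x,S)$. If a rule is linear with weights $\lambda$ summing to one, its mean squared error and its risk both equal $(\delta_x-\lambda)^\top L^+(\delta_x-\lambda)$, where $L$ is the Laplacian. For such rules, the ratio is the worst ratio to the Bayes risk.

**Definition 3.3 (One-step Propagation).** Each point owns $H$ heads. Head $i$ is a probability vector $a_i$ on $V$, fixed before the mask and the signal are seen. Its confidence and, when $\beta_i>0$, its output are
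$$\beta_i=a_i(S)=\sum_{j\in S}a_{ij},\qquad h_i=\frac1{\beta_i}\sum_{j\in S}a_{ij}f(j).$$

With $a_{ij}\propto\exp\langle q_i,k_j\rangle$, these are the sparse spatial attention of [1, Eq. 4] and its term in the confidence of [1, Eq. 7].

**Definition 3.4 ($\gamma$-Refinement).** Given $\gamma\in[0,1]$ and fixed weights $w_{xi}\ge0$, the refined imputation is
$$\hat f(x)=\frac{\sum_{i:\beta_i>0}w_{xi}\,\beta_i^\gamma\,h_i}{\sum_{i:\beta_i>0}w_{xi}\,\beta_i^\gamma}.\tag{1}$$
The sums run over the heads of all points. If the denominator vanishes, the risk is infinite.

This model isolates the use of confidence, and OPCR's weighting corresponds to $\gamma=1$. Unlike the network trained in [1], it allows arbitrary score tables and non-local refinement weights. It omits that network's MLPs, value-dependent temporal scores and stacked refinement layers. Our lower bounds concern the models as defined here.

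## 4 Theoretical Analysis

We first bound what one-step propagation can do. Call a rule *one-step of width $H$* if, for each $x$, the estimate $\hat f(x)$ is an arbitrary function of $S$ and of $H$ sums $\sum_{j\in S}a_{hj}f(j)$. The vectors $a_1,\dots,a_H\in\mathbb R^V$ may depend on $x$ but not on $S$ or $f$. This covers any decoder applied to a point's own heads and confidences.

**Proposition 4.1.** *For all $n$ and $H$ there is an unweighted tree on $n$ points on which every one-step rule of width $H$ has*
$$\mathrm{Ratio}\ \ge\ \frac1{16}\left\lfloor\sqrt{\frac{n-1}{H+1}}\right\rfloor .$$

**Remark 4.2.** Proportional confidence does not escape this bound, because
$$\sum_iw_{xi}\beta_ih_i=\sum_{j\in S}\Big(\sum_iw_{xi}a_{ij}\Big)f(j).$$
Thus at $\gamma=1$ the two stages of (1) collapse into a single head per target.

For $\gamma<1$ there is no such collapse, but part of the redundancy remains. From now on we write
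$$\Lambda=n^{\gamma/(1+\gamma)} .$$

**Proposition 4.3.** *For all $n$ and $\gamma\in[0,1]$ there is an unweighted tree on $n$ points on which every $\gamma$-refinement, with any number of heads, has $\mathrm{Ratio}\ge\Lambda/64$.*

**Remark 4.4.** The hard masks describe $N$ equally informative sensors, of which one reports $T$ readings and the others report one each. We show that some sensor multiplies its weight by $T^\gamma$ when it reports in full, however the heads are chosen. When $T^\gamma=N$ it outweighs all the others, and the risk is of order $N$ times the optimum. Setting $n\approx NT$ gives the exponent.

## 5 Methodology

We now match Proposition 4.3 on every graph. The first stage uses random walks to find groups of mutually redundant points. The second stage combines these groups across resistance scales.

### 5.1 Random Walk-based One-step Propagation

Each head attends uniformly to a set $A_i\subseteq V$. The heads come in families, which we call *banks*.

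#### 5.1.1 Banks of Heads

A bank serves targets near a point $z$ whose optimal risk is about $s$. We attach an absorbing vertex to $z$ through resistance $s$, and take the sets from the ranges of random walks started at $z$.

**Lemma 5.1.** *Let $z\in V$, $0<s\le D$ and $B=\{j:s+R(z,j)\le D\}$. There are $M=\lceil144(D/s)\ln n\rceil$ nonempty sets $A_1,\dots,A_M\subseteq B$ with the following properties.*

*(a) Every $U\subseteq B$ with $R(z,U)\le34s$ meets at least $M/1260$ of the sets.*

*(b) Every signal satisfies $\frac1M\sum_i\max_{j\in A_i}(f(j)-f(z))^2\le216\,s\,\mathcal E(f)$.*

*(c) Every set satisfies $\sum_{j\in A_i}(s+R(z,j))\le630\,ns$.*

By (a), an informative mask activates many heads. By (b), their average is accurate whichever points are observed inside each set. Property (c) limits the damage done by the factor $\beta^\gamma$.

#### 5.1.2 Sharing Banks between Targets

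A single target may need $D/s$ of order $n$, so we cannot give every target its own banks. The next lemma shows that expensive banks can be shared. For dyadic $r$, let
$$\sigma_r(x)=R\big(x,\{y:R(x,y)\ge r\}\big)\in(0,\infty].$$
This quantity is nondecreasing in $r$ and is infinite for large $r$.

**Lemma 5.2.** *There are landmark sets $Z_r\subseteq\{z:\sigma_r(z)<\infty\}$, one for each dyadic $r$, with the following properties.*

*(a) If $\sigma_r(x)<\infty$, then some $z\in Z_r$ has $\sigma_r(z)\le\sigma_r(x)$ and $R(x,z)\le16\sigma_r(x)$.*

*(b) $\sum_r\sum_{z\in Z_r}r/\sigma_r(z)\le12(n-1)$.*

For each dyadic $r$, each $z\in Z_r$ and each dyadic $s\in[\sigma_r(z)/2,\,2r]$, let $\mathcal B(r,z,s)$ be the bank of Lemma 5.1 with $D=68r$. It has $O((r/s)\log n)$ heads. Summing the geometric series in $s$ and applying Lemma 5.2(b) gives $O(n\log n)$ heads in total. We distribute them evenly among the points, so that $H=O(\log n)$.

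### 5.2 Tempered Confidence-based Refinement

Call a dyadic scale $s$ *active* for $x$ if $\sigma_{s/2}(x)\le2s$. For an active $s$, let $r\ge s/2$ be the largest dyadic number with $\sigma_r(x)\le2s$. Let $z\in Z_r$ be the landmark given by Lemma 5.2(a). Then
$$\sigma_r(z)\le2s,\qquad R(x,z)\le32s,\qquad\sigma_{2r}(x)>2s.\tag{2}$$
In particular the bank $\mathcal B(r,z,s)$ exists. We call it the bank of $x$ at scale $s$, and write $M_s$ for its size. For a head $i$ in this bank, set
$$w_{xi}=\frac{s^{-q}\,|A_i|^\gamma}{M_s},\qquad q=1+\gamma-\alpha,\qquad\alpha=\frac1{4+\ln\Lambda}.\tag{3}$$
All other weights are zero.

**Proposition 5.3 (Main Result).** *On every connected weighted graph and for every $\gamma\in[0,1]$, the model above has $H=O(\log n)$ and*
$$\mathrm{Ratio}\ \lesssim\ \Lambda\,(1+\ln\Lambda).$$
*In particular, if $\gamma\le1/\ln n$, then all signals $f$, masks $S$ and targets $x\notin S$ satisfy*
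$$|\hat f(x)-f(x)|^2\ \lesssim\ R(x,S)\,\mathcal E(f).\tag{4}$$
*For $\gamma=0$, the denominator of (1) also satisfies*
$$\sum_{i:\,A_i\cap S\ne\emptyset}w_{xi}\ \asymp\ R(x,S)^{-3/4}.\tag{5}$$

**Remark 5.4.** By Propositions 4.3 and 5.3, a bounded ratio is attainable on all graphs if and only if $\gamma=O(1/\log n)$. Since (4) holds for all pairs $(f,S)$, the mask may depend on the signal. For the Gaussian field, (4) gives a constant multiple of the Bayes risk under every mask distribution that is independent of the field, with one set of parameters. Equation (5) says that the resistance from any point to any set can be read off, up to a constant factor, from which of $O(n\log n)$ fixed sets that set meets.

**Remark 5.5.** For $\gamma>0$, zero scores can be replaced by small positive ones. The weights that (1) places on the observations converge as these scores tend to zero, and there are finitely many pairs $(x,S)$. The ratio bound therefore also holds for softmax heads with finite logits.

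## 6 Ablation Study

Our ablations are theoretical. Proposition 4.1 removes the refinement, and it remains to remove the confidence. Call a model *confidence-free* if all scores are positive and $\hat f(x)=\sum_iw_{xi}h_i$ for a fixed probability vector $w_x$ on the $nH$ heads. This differs from our $\gamma=0$ model, which uses confidence to ignore heads that see no observation.

**Proposition 6.1.** *For all $n$ and $H$ there is a weighted tree on $n$ points on which every confidence-free model has $\mathrm{Ratio}\gtrsim\sqrt{n/H}$.*

Table 1: Best attainable ratio on the worst graph. The upper bounds use $H=O(\log n)$. Those in the first two rows follow from the third row and Remarks 4.2 and 5.5.

| Variant | Lower bound | Upper bound |
|---|---|---|
| Without refinement | $\Omega(\sqrt{n/H})$ | $O(\sqrt n\log n)$ |
| Without confidence | $\Omega(\sqrt{n/H})$ | $O(\sqrt n\log n)$ |
| Proportional confidence, $\gamma=1$ | $\Omega(\sqrt n)$ | $O(\sqrt n\log n)$ |
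| Exponent $\gamma\in[0,1]$ | $\Omega(\Lambda)$ | $O(\Lambda(1+\ln\Lambda))$ |
| Tempered confidence, $\gamma\le1/\ln n$ | $1$ | $O(1)$ |

## 7 Conclusion

One confidence-based refinement step reduces the width needed for near-optimal imputation under arbitrary masks from linear to logarithmic, provided the confidence is tempered. Weighting by $\beta^\gamma$ costs a factor $n^{\gamma/(1+\gamma)}$, up to a logarithm.

These are results on expressive power. The graph is known, the constants are large and unoptimized, and we make no claim about training. We leave open whether $O(1)$ heads per point suffice, whether the factor $1+\ln\Lambda$ can be removed, and whether a few more layers can reach ratio $1+\epsilon$.

## A Standard Facts

We use the following properties of electrical networks; see [19]. For an edge $e=uv$, write $R_e=R(u,v)$.

**(F1)** $R$ is a metric on $V$, and $R(x,S)\le R(x,z)+R(z,S)$. The function $S\mapsto1/R(x,S)$ is nondecreasing and subadditive. Every signal satisfies $(f(u)-f(v))^2\le R(u,v)\,\mathcal E(f)$.

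**(F2)** Draw a spanning tree with probability proportional to the product of its conductances. It contains $e$ with probability $c_eR_e$ (Kirchhoff). Hence $\sum_ec_eR_e=n-1$ (Foster).

**(F3)** For nonempty $Z\subseteq V$ there is a connected network on $Z$, the Schur complement, in which the energy of a function equals the energy of its harmonic extension to $V$. It preserves resistances between points of $Z$.

**(F4)** For the random walk with transition probabilities proportional to conductances, the probability of hitting $U$ before a vertex $\partial$ is the voltage at the starting point when $U$ is held at 1 and $\partial$ at 0.

The lower bounds use the following tree $\mathcal T_{N,T}$ with unit conductances. A centre $o$ has neighbours $u_1,\dots,u_N$, and $u_b$ has a set $L_b=\{(b,1),\dots,(b,T)\}$ of leaves. We call $\{u_b\}\cup L_b$ a *branch*. The tree has $1+N(T+1)$ points, and
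$$R(o,S)\le2/N\quad\text{whenever $S$ meets every }L_b.\tag{6}$$
To reach exactly $n$ points, we attach extra leaves to $o$. They are never observed, and all test signals equal $f(o)$ on them.

## B Proof of Proposition 4.1

**Lemma B.1.** *Let $T\ge1$ and $N=(H+1)(T+1)$. For any real vectors $a_1,\dots,a_H$ on $\mathcal T_{N,T}$, there are a set $S$ of leaves meeting every $L_b$ and a signal $f$ such that*
$$f(o)=1,\qquad|f|\le1,\qquad\mathcal E(f)\le8(H+1),\qquad\sum_{j\in S}a_{hj}f(j)=0\ \text{ for all }h.$$

*Proof.* Consider the polytope of arrays $y_{bt}\ge0$, with $1\le b\le N$ and $0\le t\le T$, that satisfy
$$\sum_{t=0}^Ty_{bt}=1\ \ \forall b,\qquad\sum_by_{b0}=H+1,\qquad\sum_b\sum_{t=1}^T(y_{bt}-y_{b0})\,a_{h,(b,t)}=0\ \ \forall h.$$
It contains the constant array $1/(T+1)$, so it has a vertex $y$. A vertex has at most $N+H+1$ nonzero entries. Hence at most $H+1$ rows have more than one nonzero entry. Also, at most $H+1$ rows have $y_{b0}=1$.

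Call branch $b$ *light* if $y_{bt}=1$ for some $t\ge1$. All but at most $2(H+1)$ branches are light. Put $f(o)=1$, and define $S$ and $f$ on the branches as follows.

- On a light branch, observe only the leaf with $y_{bt}=1$, and put $f=1$ on the whole branch.
- On any other branch, observe all leaves, and put $f(u_b)=-y_{b0}$ and $f(b,t)=y_{bt}-y_{b0}$.

Then $|f|\le1$, and the last constraints of the polytope say that all $H$ sums vanish. Light branches carry no energy. Any other branch, together with its edge to $o$, carries
$$(1+y_{b0})^2+\sum_{t\ge1}y_{bt}^2\le(1+y_{b0})^2+(1-y_{b0})^2\le4.\qquad\square$$

Now let $T+1=\lfloor\sqrt{(n-1)/(H+1)}\rfloor$. We may assume $T\ge1$, since every ratio is at least 1. The tree of Lemma B.1 has at most $n$ points. Apply the lemma to the vectors used at $o$. The signals $\pm f/\sqrt{8(H+1)}$ have energy at most 1 and receive the same estimate, so $\mathrm{Risk}(o,S)\ge1/(8(H+1))$. By (6), the ratio is at least $N/(16(H+1))=(T+1)/16$. $\square$

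## C Proof of Proposition 4.3

We may assume $\Lambda\ge64$, so $\gamma>0$. Take $N=\lfloor\Lambda/4\rfloor\ge\Lambda/8$ and $T=\lceil N^{1/\gamma}\rceil$. Then $\mathcal T_{N,T}$ has at most $4N^{1+1/\gamma}\le n$ points.

For a mask $S\subseteq\bigcup_bL_b$, put
$$W_b(S)=\sum_{i:\,a_i(S)>0}w_{oi}\,a_i(S\cap L_b)\,a_i(S)^{\gamma-1},\qquad W(S)=\sum_bW_b(S).$$
We may assume $W(S)>0$ for all these masks, since otherwise the ratio is infinite. The indicator of branch $b$ has energy 1 and vanishes at $o$. On this signal (1) returns $W_b(S)/W(S)$. Hence
$$\mathrm{Risk}(o,S)\ge\big(W_b(S)/W(S)\big)^2.\tag{7}$$

Let $S$ consist of one independent uniform leaf from each $L_b$, and let $S^b=S\cup L_b$. Fix $b$ and a head $i$, and condition on $S\setminus L_b$. Put $d=a_i(S\setminus L_b)$ and $\psi(y)=y(y+d)^{\gamma-1}$, with $\psi(0)=0$. The function $\psi$ is continuous on $[0,\infty)$, and for $y>0$,
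$$\psi''(y)=(\gamma-1)(\gamma y+2d)(y+d)^{\gamma-3}\le0,\qquad\psi(Ty)\ge T^\gamma\psi(y).$$
Jensen's inequality gives
$$\mathbb E\,\psi\big(a_i(S\cap L_b)\big)\le\psi\big(a_i(L_b)/T\big)\le T^{-\gamma}\psi\big(a_i(L_b)\big).$$
Summing over heads with weights $w_{oi}$ and using $T^\gamma\ge N$, we obtain $\mathbb EW_b(S^b)\ge N\,\mathbb EW_b(S)$.

For $b'\ne b$ we have $W_{b'}(S^b)\le W_{b'}(S)$, because $\gamma\le1$. Therefore
$$\sum_b\mathbb EW_b(S^b)\ \ge\ N\,\mathbb EW(S)\ \ge\ \sum_b\mathbb E\sum_{b'\ne b}W_{b'}(S^b).$$
So some $b$ and $S$ satisfy $W_b(S^b)\ge W(S^b)/2$. By (6) and (7), the ratio is at least $N/8\ge\Lambda/64$. $\square$

## D Proof of Lemma 5.1

**Random walks.** Attach a new vertex $\partial$ to $z$ through resistance $s$. Functions vanishing at $\partial$ have energy $\mathcal E_s(f)=\mathcal E(f)+f(z)^2/s$. Let $G$ be the inverse of the positive definite matrix of this form on $\mathbb R^V$. Then $G_{jj}=R(\partial,j)=s+R(z,j)$. For $U\subseteq V$, the series law gives
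$$\mathrm{cap}(U):=\min\{\mathcal E_s(f):f\ge1\text{ on }U\}=\frac1{s+R(z,U)}.$$

Let $Q\subseteq V$ be the set visited by the walk from $z$ before it hits $\partial$. When $U$ is held at voltage 1, the current $\mathrm{cap}(U)$ passes through the new edge. So by (F4),
$$\mathbb P(Q\cap U\ne\emptyset)=s\,\mathrm{cap}(U).\tag{8}$$
Applying (8) to singletons gives $\mathbb E\sum_{j\in Q}(s+R(z,j))=ns$. Call $Q$ *small* if this sum is at most $630ns$. By Markov's inequality, $Q$ fails to be small with probability at most $1/630$.

**Bracketing all masks.** Let $U\subseteq B$ be nonempty, and start with $\mu=0\in\mathbb R^V$. While some $j\in U$ has $(G\mu)_j<1$, add $1/D$ to $\mu_j$ for one such $j$. Each step increases $\mu^\top G\mu$ by at most $2/D+G_{jj}/D^2\le3/D$. After $k$ steps,
$$\sum_j\mu_j=k/D,\qquad\mu^\top G\mu\le3k/D.$$
Let $U^-$ be the support of $\mu$. If $f\ge1$ on $U^-$, Cauchy–Schwarz gives
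$$(k/D)^2\le\langle\mu,f\rangle^2\le(\mu^\top G\mu)\,\mathcal E_s(f).$$
Hence $\mathrm{cap}(U^-)\ge k/(3D)$. Capacities are at most $1/s$, so the procedure stops, after some $k\ge1$ steps.

At that time $U\subseteq U^+:=\{j:(G\mu)_j\ge1\}$, and $\mathrm{cap}(U^+)\le\mathcal E_s(G\mu)=\mu^\top G\mu$. Thus $U^-\subseteq U\subseteq U^+$ and
$$\frac k{3D}\le\mathrm{cap}(U^-)\le\mathrm{cap}(U)\le\mathrm{cap}(U^+)\le\frac{3k}D.\tag{9}$$
The pair $(U^-,U^+)$ is determined by the $k$ chosen points. So at most $n^k$ pairs arise with a given $k$.

**Sampling.** Draw independent copies $Q_1,\dots,Q_M$ of $Q$. For each pair that arises, we require the following.

1. At most $2Ms\,\mathrm{cap}(U^+)$ of the $Q_i$ meet $U^+$.
2. If $s\,\mathrm{cap}(U^-)\ge1/315$, then at least $M/1260$ of the $Q_i$ are small and meet $U^-$.

By (8), (9) and the Chernoff bound, the first requirement fails with probability at most $e^{-Mks/(9D)}$. In the second, each $Q_i$ is small and meets $U^-$ with probability at least
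$$s\,\mathrm{cap}(U^-)-\frac1{630}\ \ge\ \frac{s\,\mathrm{cap}(U^-)}2\ \ge\ \max\Big\{\frac1{630},\frac{ks}{6D}\Big\}.$$
So the second requirement fails with probability at most $e^{-Mks/(48D)}$. Both bounds are at most $n^{-3k}$. The total failure probability is at most $2\sum_{k\ge1}n^{-2k}\le2/3$.

Fix a sample that meets all requirements. Put $A_i=Q_i\cap B$ if $Q_i$ is small, and $A_i=\{z\}$ otherwise. In both cases $z\in A_i\subseteq Q_i\cap B$.

**Properties (a) and (c).** Property (c) holds by construction. If $U\subseteq B$ and $R(z,U)\le34s$, then $s\,\mathrm{cap}(U)\ge1/35$. By (9), $s\,\mathrm{cap}(U^-)\ge1/315$, and the second requirement gives (a).

**Property (b).** Let $U\subseteq V\setminus\{z\}$. If $U\cap B$ is empty, no $A_i$ meets $U$. Otherwise we apply the first requirement and (9) to $U\cap B$. In either case,
$$\#\{i:A_i\cap U\ne\emptyset\}\le18Ms\,\mathrm{cap}(U\cap B)\le\frac{18Ms}{R(z,U)}.\tag{10}$$

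Let $g=|f-f(z)|$. For dyadic $t$, put $U_t=\{g\ge t\}$ and $g_t=\min\{(g-t/2)_+,\,t/2\}$. The function $2g_t/t$ vanishes at $z$ and equals 1 on $U_t$, so $1/R(z,U_t)\le4\mathcal E(g_t)/t^2$. Along any edge, the increments of the $g_t$ have a common sign and add up to the increment of $g$. Hence $\sum_t\mathcal E(g_t)\le\mathcal E(g)\le\mathcal E(f)$.

Every $y\ge0$ satisfies $y^2\le3\sum_{t\le y}t^2$, where $t$ ranges over dyadic numbers. With (10), this gives
$$\sum_i\max_{A_i}g^2\le3\sum_tt^2\,\#\{i:A_i\cap U_t\ne\emptyset\}\le216Ms\sum_t\mathcal E(g_t)\le216Ms\,\mathcal E(f).\qquad\square$$

## E Proof of Lemma 5.2

Fix $r$ and write $\sigma=\sigma_r$. Scan the points with finite $\sigma$ in nondecreasing order of $\sigma$. Add $x$ to $Z=Z_r$ unless some $z$ already in $Z$ has $R(x,z)\le16\sigma(x)$. This gives (a). It also ensures that distinct $z,z'\in Z$ satisfy
$$R(z,z')>16\max\{\sigma(z),\sigma(z')\}.\tag{11}$$

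Assume $Z\neq\emptyset$ and put $\Sigma_r=\sum_{z\in Z}1/\sigma(z)$. Let $\phi_z$ be the harmonic extension, from $Z$ to $V$, of the indicator of $z$. These functions are nonnegative and sum to 1. Let $c'$ be the conductances of the Schur complement on $Z$, and let $\mathcal T$ be its random spanning tree. By (F2) and (F3),
$$\sum_z\mathcal E(\phi_z)=2\sum_ec'_e=2\,\mathbb E\sum_{zz'\in\mathcal T}\frac1{R(z,z')}\le\frac{\Sigma_r}8.\tag{12}$$
For the inequality, root $\mathcal T$, charge each edge to its endpoint farther from the root, and use (11).

Define
$$g_z=\min\big\{(2\phi_z-1)_+,\ (1-R(z,\cdot)/r)_+\big\}.$$
This function equals 1 at $z$ and vanishes where $R(z,\cdot)\ge r$, so $\mathcal E(g_z)\ge1/\sigma(z)$. Since $R$ is a metric, every edge $e=uv$ satisfies
$$(g_z(u)-g_z(v))^2\le4(\phi_z(u)-\phi_z(v))^2+\min\{1,R_e/r\}^2.$$
The sets $\{\phi_z>1/2\}$ are disjoint, so the left side is nonzero for at most two values of $z$. Summing over $z$ and $e$ and using (12),
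$$\Sigma_r\le\sum_z\mathcal E(g_z)\le\frac{\Sigma_r}2+2\sum_ec_e\min\{1,R_e/r\}^2.$$
Consequently,
$$r\,\Sigma_r\le4\sum_ec_eR_e\min\{r/R_e,\ R_e/r\}.$$
For a fixed edge, the sum of the last minimum over dyadic $r$ equals $2\theta+1/\theta$ for some $\theta\in(1/2,1]$, and so is at most 3. Foster's identity now gives (b). $\square$

## F Proof of Proposition 5.3

The heads were counted in Section 5.1.2. Fix a mask $S$ and a target $x\notin S$, and write $R_*=R(x,S)$. Sums over $s$ below run over the active scales of $x$, and $I_s$ denotes the bank of $x$ at scale $s$.

**Moving from the landmark to the target.** By (2), the landmark at scale $s$ is within resistance $32s$ of $x$. Lemma 5.1(b), (c) and (F1) therefore give
$$\frac1{M_s}\sum_{i\in I_s}\max_{j\in A_i}(f(j)-f(x))^2\lesssim s\,\mathcal E(f),\tag{13}$$
$$\sum_{j\in A_i}R(x,j)\lesssim ns\qquad(i\in I_s).\tag{14}$$

**One bank has many heads that meet $S$.** Let $s_0$ be the dyadic number with $s_0/2<R_*\le s_0$. Every $j\in S$ has $R(x,j)\ge R_*>s_0/2$. Thus $\sigma_{s_0/2}(x)\le R_*\le s_0$, and $s_0$ is active.

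Let $\mathcal B(r,z,s_0)$ be its bank, and put $U=\{j\in S:R(x,j)<2r\}$. By subadditivity and (2),
$$\frac1{R(x,U)}\ge\frac1{R_*}-\frac1{\sigma_{2r}(x)}\ge\frac1{2s_0}.$$
Hence $R(z,U)\le34s_0$. Also, every $j\in U$ has $s_0+R(z,j)\le33s_0+2r\le68r$. By Lemma 5.1(a), at least $M_{s_0}/1260$ heads of $I_{s_0}$ meet $S$.

**Normalization.** Multiplying all weights by $R_*^{\,q}$ does not change (1). Write $t=s/R_*$. For $i\in I_s$, let $k_i=|A_i\cap S|$, and discard the heads with $k_i=0$. Since $\beta_i=k_i/|A_i|$, equation (3) gives
$$\hat f(x)=\frac1m\sum_ip_ih_i,\qquad p_i=\frac{t^{-q}k_i^\gamma}{M_s},\qquad m=\sum_ip_i.$$
At scale $s_0$ we have $1\le t<2$, and always $0<q\le2$. The previous step therefore gives
$$m\gtrsim1.\tag{15}$$

**Near and far observations.** The rule commutes with adding constants, so we may assume $f(x)=0$ and $\mathcal E(f)\le1$. Call $j$ *far* if $R(x,j)>\Lambda R_*$. Every other point has $|f(j)|\le\sqrt{\Lambda R_*}$.

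Let $\ell_i$ be the number of far points in $A_i\cap S$. Put $F_i=\max_{A_i}|f|$ and $p_i'=p_i\ell_i/k_i$. Then
$$|\hat f(x)|\le\sqrt{\Lambda R_*}+\frac1m\sum_ip_i'F_i,\qquad\sum_ip_i'\le m.\tag{16}$$
By (14), $\ell_i\lesssim nt/\Lambda$. If $\ell_i=0$, then $p_i'=0$. If $\ell_i\ge1$, then $\ell_ik_i^{\gamma-1}\le\ell_i^\gamma$, because $k_i\ge\ell_i$ and $\gamma\le1$. Since $(n/\Lambda)^\gamma=\Lambda$ and $\gamma-q=\alpha-1$, both cases give
$$p_i'\lesssim\frac{\Lambda\,t^{\alpha-1}}{M_s}.\tag{17}$$

**Summing over scales.** The values of $t$ lie in a geometric progression of ratio 2. For the scales with $t\le\Lambda^2$, Cauchy–Schwarz, (13) and (17) give
$$\Big(\sum_{t\le\Lambda^2}\sum_{i\in I_s}p_i'F_i\Big)^2\le m\sum_{t\le\Lambda^2}\sum_{i\in I_s}p_i'F_i^2\lesssim m\Lambda R_*\sum_{t\le\Lambda^2}t^\alpha\lesssim\frac{m\Lambda R_*}\alpha.$$
The last step uses $\Lambda^{2\alpha}\le e^2$.

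For the remaining scales, (13) gives $M_s^{-1}\sum_{i\in I_s}F_i\lesssim\sqrt{tR_*}$. Since $\alpha\le1/4$ and $t>1$,
$$\sum_{t>\Lambda^2}\sum_{i\in I_s}p_i'F_i\lesssim\Lambda\sqrt{R_*}\sum_{t>\Lambda^2}t^{-1/4}\lesssim\sqrt{\Lambda R_*}.$$
Substituting both bounds into (16) and using (15),
$$|\hat f(x)|^2\lesssim\frac{\Lambda R_*}\alpha=\Lambda(4+\ln\Lambda)R_*.$$
This is the ratio bound. If $\gamma\le1/\ln n$, then $\Lambda\le e$, and (4) follows by linearity.

**Total confidence.** For $\gamma=0$ we have $q=3/4$, and the denominator of (1) equals $mR_*^{-3/4}$. Apply (13) to the signal with $f(x)=0$, $f|_S=1$ and energy $1/R_*$. It shows that the fraction of heads in $I_s$ that meet $S$ is $\lesssim\min\{1,t\}$. Hence
$$m\lesssim\sum_st^{-3/4}\min\{1,t\}\lesssim1.$$
Together with (15), this proves (5). $\square$

## G Proof of Proposition 6.1

Put $H'=8H$, $T+1=\lfloor\sqrt{(n/2-1)/(H'+1)}\rfloor$ and $N=(H'+1)(T+1)$. We may assume $T\ge1$, since otherwise $n/H$ is bounded and the claim is trivial. The tree $\mathcal T_{N,T}$ has at most $n/2$ points.

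Add $P=\lfloor n/4\rfloor\ge n/8$ targets $x_1,\dots,x_P$, each joined to $o$ through resistance $1/N$. Join each $x_k$ to a new twin $x_k'$ through resistance $\epsilon=(4n)^{-2}$. Pad the tree to $n$ points. We may assume that the model has ratio at most $n$.

First observe exactly the twins. Say that a head *belongs* to $k$ if, under this mask, it gives $x_k'$ more than half of its renormalized attention. Each head belongs to at most one index. We can therefore fix an index $k$ to which at most $nH/P\le H'$ heads belong.

The indicator of $\{x_k,x_k'\}$ has energy $N\le n$, and the optimal risk at $x_k$ is at most $\epsilon$. On this signal,
$$1-\hat f(x_k)\le\sqrt{n\epsilon N}\le1/4.$$
Every head outputs at most 1, and the heads not belonging to $k$ output at most $1/2$. So the latter have total weight at most $1/2$ in $w_{x_k}$.

Now apply Lemma B.1, with $H'$ in place of $H$, to the heads belonging to $k$, adding zero vectors if needed. Extend the resulting signal by 1 to all added points, which adds no energy. Under the resulting mask $S$, the heads belonging to $k$ output 0 and the others output at most 1. The weights $w_{x_k}$ do not depend on the mask, so $\hat f(x_k)\le1/2$, while $f(x_k)=1$. Hence
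$$\mathrm{Risk}(x_k,S)\ge\frac1{32(H'+1)}.$$
By (6), $R(x_k,S)\le3/N$. The ratio is therefore at least $(T+1)/96\gtrsim\sqrt{n/H}$. $\square$
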